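\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\title{The reachable states of the nonlinear diffusion equation with uniformly parabolic controller in coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the states of $\partial_ty-\Delta(uy)+f(x,y)=0$, with Dirichlet conditions in a bounded $C^2$ domain of $\R^d$, that can be reached exactly from a bounded datum $y_0\ge0$, $y_0\not\equiv0$. The scalar controller $u$ is bounded and bounded away from zero, with bounds that are not prescribed, and $f$ is a monotone absorption of at most linear growth. A state is reachable at some time if and only if its Green potential lies strictly below that of $y_0$ and, when weighted by the distance to the boundary, it is a doubling measure whose mass on small balls decays with an exponent larger than $d-2$ in the interior and larger than $d$ at the boundary. If $f\equiv0$, every such state is reached at any given time by an explicit relay feedback.
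\end{abstract}

\section{Introduction}\label{s1}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with boundary of class $C^2$. We study the controlled equation
\begin{equation}\label{eq}
\begin{array}{ll}
\partial_t y-\Delta(uy)+f(x,y)=0&\mbox{in }Q=(0,T)\times\Omega,\\[1mm]
y(0,x)=y_0(x)&\mbox{in }\Omega,\\[1mm]
y=0&\mbox{on }(0,T)\times\partial\Omega.
\end{array}
\end{equation}
The datum $y_0$ is bounded, nonnegative and not zero, and the absorption $f$ is nondecreasing in $y$ and grows at most linearly. The controller is the diffusion coefficient $u=u(t,x)$. We require it to keep the equation uniformly parabolic, so it ranges over
$$\cU=\{u\in L^\infty(Q);\ \operatorname{ess\,inf}u>0\}.$$
The exact controllability problem is then the following.
\begin{itemize}
\item[(P)] {\it Find all the states $y_1$ such that $y(T)=y_1$ for some $u\in\cU$.}
\end{itemize}

Exact controllability of \eqref{eq} was considered by Hrinca \cite{H}, who allows $u$ to vanish. Starting from the model of self-organized criticality studied by Barbu \cite{B1}, he proposes the feedback $u=aH(y-y_1)$, where $H$ is the Heaviside graph, for bounded data with $y_0\ge y_1\ge\alpha>0$. This law switches the diffusion off wherever $y<y_1$, and it leaves open which states can be reached. No result of \cite{H} is used here.

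There are two obstructions in (P). The first is global: the Green potential $Gy=(-\Delta)^{-1}y$ decreases in time. This is the order relation of Rost's theorem on the stopping distributions of a Markov process \cite{R}. The second is local. Since the diffusion cannot be stopped, it acts on the state at every small scale just before time $T$. For constant $u$ and $f\equiv0$ this makes $y(T)$ analytic, whereas Fabes and Kenig \cite{FK} showed that for variable coefficients the terminal state can be a singular measure.

We identify the local obstruction exactly and prove that there is no other. Let $\delta$ be the distance to $\partial\Omega$. Our main result, Theorem \ref{main}, says that $y_1$ is reachable at some time if and only if
\begin{itemize}
\item $G(y_0-y_1)\ge c\,\delta$ for some $c>0$;
\item $\delta y_1$ is a doubling measure;
\item the mass of $\delta y_1$ on concentric balls decays with an exponent larger than $d-2$ in the interior, and larger than $d$ at the boundary.
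\end{itemize}
None of these conditions involves $f$. If $f(x,y)=\alpha y$, $\alpha\ge0$, we obtain a necessary and sufficient condition for each prescribed $T$. If $f\equiv0$, Theorem \ref{feed} shows that every reachable state is reached by a feedback
$$u\in a+(b-a)H\big(G(y-\bar y)\big),\qquad 0<a<b,$$
where $\bar y$ is an explicit combination of two heat flows of $y_1$.

For $f\equiv0$, the state $y(T)$ is the part at time $T$ of the parabolic measure of $\partial_t+u\Delta$, averaged over the starting point with weight $y_0$. Theorem \ref{main} is therefore a parabolic counterpart of the theorem of Beurling and Ahlfors \cite{BA}, which produces planar elliptic measures from doubling measures on the line (see Caffarelli, Fabes and Kenig \cite{CFK}). The doubling property of parabolic measure is known from Safonov and Yuan \cite{SY}; see also Escauriaza \cite{E}. We prove it directly, in the form needed here, together with the decay condition. The main point is the converse, in which a given measure is attained exactly from a given datum. We know of no earlier characterization, even for $d=1$ and $f\equiv0$. For the related problem of Skorokhod embedding in bounded time, which corresponds to $0\le u\le b$, separate necessary conditions and sufficient conditions are given in \cite{AHS}. In the interior, our two local conditions are scale-invariant versions of those imposed by Shen \cite{S} on Schr\"odinger potentials.

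To prove necessity, we smooth each time slice by an auxiliary heat flow, a device also used in \cite{L}. At each fixed point $x$, this turns \eqref{eq} into a transport equation in the smoothing parameter. To prove sufficiency, we build the trajectory backward from $y_1$ and read off the coefficient, in the spirit of \cite{CFK}, \cite{FK}. The difficulty is that smoothing $y_1$ by the heat flow lowers its potential, while an earlier state must have a higher potential and still be positive. Lemma \ref{key} constructs such a regularization at every scale.

\bigskip\noindent{\bf Notation.} The norm of $L^p$ is $|\cdot|_p$. We write $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, $G=A^{-1}$, and $P_t=e^{-tA}$, with kernel $p_t(x,x')$. We set
$$\cW=H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))\subset C([0,T];H^1_0(\Omega))$$
and $B(x,r)=\{x'\in\Omega;\ |x'-x|<r\}$. By $\cM$ we denote the nonnegative Radon measures $\mu$ on $\Omega$ with $\int\delta\,d\mu<\infty$. Functions are identified with measures, and $G\mu=\int_0^\infty P_t\mu\,dt$ for $\mu\in\cM$. The graph $H$ is given by $H(r)=0$ for $r<0$, $H(0)=[0,1]$, $H(r)=1$ for $r>0$. The relation $X\lesssim Y$ means $X\le CY$, with $C$ independent of the points and of the running times and radii, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

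\section{The main results}\label{s2}

Our standing hypotheses are
\begin{equation}\label{hyp0}
y_0\in L^\infty(\Omega),\qquad y_0\ge0,\qquad y_0\not\equiv0,
\end{equation}
and that $f(x,r)$ is measurable in $x$, continuous and nondecreasing in $r$, with
\begin{equation}\label{hypf}
\alpha_1r\le f(x,r)\le\alpha_0r\quad(r\ge0),\qquad 0\le\alpha_1\le\alpha_0.
\end{equation}
We put $f(x,r)=0$ for $r<0$.

\begin{definition}\label{sol}
Let $u\in\cU$. A function $y\in L^2(Q)$ is a {\it solution} to \eqref{eq} if $Gy\in\cW$ and
\begin{equation}\label{weak}
\partial_tGy+uy+Gf(\cdot,y)=0\ \mbox{ a.e. in }Q,\qquad Gy(0)=Gy_0.
\end{equation}
\end{definition}

This is the usual very weak formulation, in which the boundary condition is imposed on $uy$. A solution belongs to $C([0,T];H^{-1}(\Omega))$. It is unique and nonnegative by Lemma \ref{uniq} below, so $y(t)\in\cM$ for every $t$. We call $y_1\in\cM$ {\it reachable at time $T$} if, for some $u\in\cU$, problem \eqref{eq} has a solution with $y(T)=y_1$.

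For $\mu\in\cM$, $x\in\Omega$ and $r>0$, define
$$m(x,r)=\frac1{V(x,r)}\int_{B(x,r)}\delta\,d\mu,\qquad V(x,r)=r^d(\delta(x)+r)^2 .$$

\begin{definition}\label{classD}
A nonzero measure $\mu\in\cM$ belongs to the class $\cD$ if there are $C,\eps>0$ such that, for all $x\in\Omega$,
\begin{align}
m(x,2r)&\le C\,m(x,r),&&r>0,\label{D1}\\
r^2m(x,r)&\le C\Big(\frac rR\Big)^{2\eps}R^2m(x,R),&&0<r\le R\le1.\label{D2}
\end{align}
\end{definition}

Condition \eqref{D1} says that $\nu=\delta\mu$ is doubling. Condition \eqref{D2} bounds the ratio $\nu(B(x,r))/\nu(B(x,R))$ by a multiple of $(r/R)^{d-2+2\eps}$ when $R\le\delta(x)$, and by a multiple of $(r/R)^{d+2\eps}$ when $r\ge\delta(x)$. Finally, we write
$$y_1\prec y_0\quad\mbox{if}\quad G(y_0-y_1)\ge c\,\delta\ \mbox{ a.e. in $\Omega$, for some }c>0.$$

\begin{theorem}\label{main}
Assume \eqref{hyp0}--\eqref{hypf}, and let $y_1\in\cM$, $T>0$.
\begin{itemize}
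\item[\rm(i)] If $y_1$ is reachable at time $T$, then $y_1\in\cD$ and $y_1\prec e^{-\alpha_1T}y_0$.
\item[\rm(ii)] If $y_1\in\cD$ and $y_1\prec e^{-\alpha_0T}y_0$, then $y_1$ is reachable at time $T$.
\end{itemize}
Consequently, $y_1$ is reachable at some time if and only if
\begin{equation}\label{crit}
y_1\in\cD\quad\mbox{and}\quad y_1\prec y_0,
\end{equation}
and then it is reachable at all sufficiently small times.
\end{theorem}

If $\alpha_1=\alpha_0$, parts (i) and (ii) give a necessary and sufficient condition for each $T$. For $f\equiv0$ this condition is \eqref{crit}, whatever $T$ is. If $\alpha_1<\alpha_0$, the theorem does not determine how large $T$ may be. Part (i) shows that some restriction on $T$ is unavoidable when $\alpha_1>0$.

\begin{theorem}\label{feed}
Let $f\equiv0$, $y_1\in\cD$ and $T,M_0,c_0>0$. There are constants $0<a<\beta<b$ with the following property. Put
$$\bar y(t)=2P_{a(T-t)}y_1-P_{\beta(T-t)}y_1 .$$
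For every $y_0$ with $0\le y_0\le M_0$ and $G(y_0-y_1)\ge c_0\delta$, there is exactly one function $y$ which solves \eqref{eq} with a controller satisfying
\begin{equation}\label{law}
u\in a+(b-a)H\big(G(y-\bar y)\big)\quad\mbox{a.e. in }Q,
\end{equation}
and $y(T)=y_1$.
\end{theorem}

The next statement illustrates the size of the reachable set.

\begin{corollary}\label{cor}
Assume \eqref{hyp0}--\eqref{hypf} and fix $T>0$.
\begin{itemize}
\item[\rm(a)] The positive multiples of the states reachable at time $T$ are exactly the measures in $\cD$.
\item[\rm(b)] Let $\omega\ne0$ be a doubling measure on $\R^d$ whose values on concentric Euclidean balls satisfy
\begin{equation}\label{rev}
\omega(B_r)\lesssim(r/R)^\lambda\,\omega(B_R),\qquad 0<r\le R\le1 .
\end{equation}
Then $\delta\omega|_\Omega\in\cD$ if $\lambda>d-2$, and $\omega|_\Omega\in\cD$ if $\lambda>d-1$. In particular, if $d\le2$, then $\delta\omega|_\Omega\in\cD$ for every doubling measure $\omega\neq0$.
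\item[\rm(c)] A reachable state gives no mass to Borel sets of Hausdorff dimension at most $d_*=\max(d-2,0)$. For every $d'>d_*$, some state reachable at time $T$ is carried by a set of dimension less than $d'$.
\end{itemize}
\end{corollary}

For example, bounded data with $y_0\ge y_1\ge\alpha>0$ and $y_0\not\equiv y_1$ satisfy \eqref{crit}. If $x_0\in\Omega$, a small multiple of $\delta(x)|x-x_0|^k$ is reachable precisely when $k>-\min(d,2)$. A function with a zero of infinite order is never reachable.

\section{The proof of Theorem \ref{main}}\label{s3}

\subsection{Preliminaries}

We begin with a standard duality argument (compare \cite{PS}).

\begin{lemma}\label{uniq}
For $u\in\cU$, problem \eqref{eq} has at most one solution, and every solution is nonnegative.
\end{lemma}

\begin{proof}
Let $c,g\in L^\infty(Q)$ be nonnegative. There is $\phi\in\cW$ such that
$$-\partial_t\phi+uA\phi+c\phi=g,\qquad\phi(T)=0,\qquad0\le\phi\le T|g|_\infty .$$
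For smooth coefficients this is classical. Multiplication by $A\phi$ bounds $\phi$ in $\cW$ in terms of $T$, $\Omega$ and the bounds on $u,c,g$. The general case follows by approximating these functions a.e. and taking a weak limit.

Multiplying \eqref{weak} by $A\phi$, we get
$$\int_Qyg=\int_\Omega y_0\phi(0)+\int_Q(cy-f(\cdot,y))\phi .$$
We can choose $c$ with $cy=f(\cdot,y)$, and this gives $y\ge0$. If $\tilde y$ is a second solution, write $f(\cdot,y)-f(\cdot,\tilde y)=k(y-\tilde y)$ with $k\ge0$, and take $c=\min(k,n)$. Then
$$\Big|\int_Q(y-\tilde y)g\Big|\le T|g|_\infty\int_{\{k>n\}}|f(\cdot,y)-f(\cdot,\tilde y)|,$$
and the right side tends to $0$ as $n\to\infty$.
\end{proof}

We shall use the following estimate for the Dirichlet heat kernel of a bounded $C^2$ domain (Davies \cite{D}, Zhang \cite{Z}; see \cite{LS} for a version covering every dimension). There are $c_1\ge c_2>0$ such that, for $0<t\le1$,
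\begin{equation}\label{ker}
\frac{\delta(x)\delta(x')}{V(x,\sqrt t)}\,e^{-c_1|x-x'|^2/t}\lesssim p_t(x,x')\lesssim
\frac{\delta(x)\delta(x')}{V(x,\sqrt t)}\,e^{-c_2|x-x'|^2/t}.
\end{equation}
It is usually stated with the prefactor $t^{-d/2}\min(\delta(x)\delta(x')/t,1)$. The two prefactors differ by at most a power of $1+|x-x'|/\sqrt t$, which is absorbed in the exponentials.

The first eigenfunction $e_1>0$ of $A$, with eigenvalue $\lambda_1$, satisfies $e_1\asymp\delta$. Hence $p_t(x,x')\asymp e^{-\lambda_1t}\delta(x)\delta(x')$ for $t\ge1$. It follows that $P_t\mu\asymp\delta$ for every nonzero $\mu\in\cM$, uniformly for $t$ in compact subsets of $(0,\infty)$. Integration of \eqref{ker} gives $P_t1\lesssim\delta/\sqrt t$. Therefore
\begin{equation}\label{y0}
Gy_0\asymp\delta,\qquad\int_0^tP_sy_0\,ds\lesssim\sqrt t\,\delta .
\end{equation}

From now on $\Lambda=2c_1/c_2$. For a measure $\mu\in\cM$ we write
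$$h_t=P_t\mu,\qquad E(t)=\int_0^th_s\,ds,$$
so that $Gh_t=G\mu-E(t)$ whenever $G\mu$ is finite.

\begin{lemma}\label{gen}
With constants independent of $\mu\in\cM$, we have
\begin{align}
h_s&\lesssim(t/s)^{(d+2)/2}h_t,&&0<\Lambda s\le t\le1,\label{har}\\
\delta\,m(\cdot,R\sqrt t)&\le C_R\,h_t,&&0<t\le1,\ R>0.\label{low}
\end{align}
Moreover, for every $\theta>0$ there are $R\ge1$ and $C_\theta$ such that
\begin{equation}\label{tail}
h_t\le C_\theta\,\delta\,m(\cdot,R\sqrt t)+\theta h_{\Lambda t},\qquad0<\Lambda t\le1 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{ker}, for $\Lambda s\le t\le1$,
$$p_s(x,x')\lesssim(t/s)^{(d+2)/2}e^{-c_2|x-x'|^2/(2s)}\,p_t(x,x').$$
This gives \eqref{har}. It also shows that $p_t\le\theta p_{\Lambda t}$ for $|x-x'|\ge R\sqrt t$, if $R$ is large. Using the upper bound in \eqref{ker} on $B(x,R\sqrt t)$, we obtain \eqref{tail}. The lower bound on the same ball gives \eqref{low}.
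\end{proof}

\begin{lemma}\label{dbl}
Let $\mu\in\cM$ be nonzero and satisfy \eqref{D1}. Then, for some $N$,
\begin{equation}\label{temp}
m(x',r)\lesssim(1+|x-x'|/r)^Nm(x,r),\qquad h_t\asymp\delta\,m(\cdot,\sqrt t)\quad(0<t\le1).
\end{equation}
In particular, $h_s\asymp h_t$ when $s,t\le1$ are comparable. If $0<t\le1$ and $g>0$ is a continuous function with $g(x')\le K(1+|x-x'|/\sqrt t)^kg(x)$ for all $x,x'\in\Omega$, then
\begin{equation}\label{weight}
P_s(g\mu)\asymp g\,h_s,\qquad0<s\le t,
\end{equation}
with constants that depend on $g$ only through $K$ and $k$. If \eqref{D2} holds as well, then for $0<s\le t\le1$
\begin{equation}\label{dec}
s\,h_s\lesssim(s/t)^\eps\,t\,h_t,\qquad E(t)\asymp t\,h_t\lesssim t^\eps\delta,\qquad G\mu\lesssim\delta,
\end{equation}
and $\int_0^1|h_t|_2^2\,dt<\infty$.
\end{lemma}

\begin{proof}
Put $\nu=\delta\mu$. By \eqref{D1}, $\nu(B(x,Rr))\lesssim R^{N_0}\nu(B(x,r))$ for $R\ge1$ and some $N_0$. The first part of \eqref{temp} follows from $B(x',r)\subset B(x,r+|x-x'|)$ and $V(x,r)\le(1+|x-x'|/r)^2V(x',r)$.

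Summation over dyadic annuli gives, for every $k$,
$$\int_\Omega(1+|x-x'|/\sqrt s)^k\,e^{-c_2|x-x'|^2/s}\,d\nu(x')\lesssim\nu(B(x,\sqrt s)).$$
By \eqref{ker}, this yields $P_s(g\mu)\lesssim g\,\delta\,m(\cdot,\sqrt s)$. The reverse inequality follows from \eqref{ker} too, because $g(x')\gtrsim g(x)$ on $B(x,\sqrt s)$. Taking $g=1$, we get the second part of \eqref{temp}, and then \eqref{weight}.

The first inequality in \eqref{dec} is now a restatement of \eqref{D2}. The others follow by integration in $s$ and from the kernel bound for $t\ge1$. Finally,
$$\int_0^1|h_t|_2^2\,dt=\int_0^1\!\!\int_\Omega h_{2t}\,d\mu\,dt\le\int_\Omega G\mu\,d\mu\lesssim\int_\Omega\delta\,d\mu<\infty.\qedhere$$
\end{proof}

\subsection{Necessity}

Let $y$ be a solution with $0<a\le u\le b$, and put $\mu=y(T)$. Testing \eqref{weak} with $e_1$ gives
$$\frac d{dt}\langle y,e_1\rangle\ge-(b\lambda_1+\alpha_0)\langle y,e_1\rangle .$$
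Thus $y(t)\ne0$ for every $t\in[0,T]$.

Fix $x\in\Omega$. In what follows, all functions of the space variable are evaluated at $x$, and no constant depends on $x$. If $\ell=\ell(t)>0$ is affine, then $P_\ell Gy=\langle Gy,p_\ell(x,\cdot)\rangle$ is absolutely continuous in $t$, and \eqref{weak} gives
\begin{equation}\label{char}
\frac d{dt}P_\ell Gy=-P_\ell\big((u+\ell')y\big)-P_\ell Gf(\cdot,y).
\end{equation}

\medskip\noindent{\it Step 1: the order condition.} Take $\ell=\sigma+a(T-t)$. The right side of \eqref{char} is then at most $-\alpha_1P_\ell Gy$. Integrating and letting $\sigma\to0$, we find $G\mu\le e^{-\alpha_1T}P_{aT}Gy_0$. Hence
$$G(e^{-\alpha_1T}y_0-\mu)\ge e^{-\alpha_1T}\int_0^{aT}P_sy_0\,ds\gtrsim\delta .$$
This proves the order condition in (i). It also shows that
\begin{equation}\label{Eb}
E(s)\le G\mu\lesssim\delta,\qquad s>0 .
\end{equation}

\medskip\noindent{\it Step 2: three transport inequalities.} For affine functions $0<\ell(t)<\xi(t)$, put
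$$I(t)=\int_{\ell(t)}^{\xi(t)}P_\rho y(t)\,d\rho=P_\ell Gy-P_\xi Gy .$$
By \eqref{char},
\begin{equation}\label{win}
I'=P_\xi\big((u+\xi')y\big)-P_\ell\big((u+\ell')y\big)-J,\qquad0\le J\le\alpha_0I,
\end{equation}
where $J=\int_\ell^\xi P_\rho f(\cdot,y)\,d\rho$. Set
$$K=\Lambda(1+b),\qquad M=\Lambda^2K+b,\qquad s_0=\min\Big(T,\frac1{M+a}\Big),$$
and write $Y_s(\rho)=P_\rho\,y(T-s)$. We claim that there is $\gamma>0$ such that, for $0<\sigma\le s\le s_0$,
\begin{align}
E(s)&\lesssim s\,Y_s(Ks),\label{T1}\\
s\,Y_s(\Lambda Ks)&\lesssim E(Ms),\label{T2}\\
Y_s\Big(\frac{as}{2\Lambda}\Big)&\lesssim\Big(\frac s\sigma\Big)^\gamma h_\sigma .\label{T3}
\end{align}
In each case we apply \eqref{win} on $[T-s,T]$.

For \eqref{T1}, take $\ell=\sigma'+a(T-t)$ and $\xi=s+b(T-t)$, where $0<\sigma'<s$. Then $I'\le0$. Letting $\sigma'\to0$, we get
$$E(s)\le\int_{as}^{(1+b)s}Y_s(\rho)\,d\rho,$$
and \eqref{har} gives \eqref{T1}.

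For \eqref{T2}, take $\ell=\Lambda^2Ks+b(T-t)$ and $\xi=Ms+a(T-t)$. Then $\xi-\ell\ge as$ and $I'\ge-\alpha_0I$. Therefore
$$\int_{Ms}^{(M+a)s}Y_s(\rho)\,d\rho=I(T-s)\le e^{\alpha_0s}I(T)\le e^{\alpha_0s}E(Ms),$$
and \eqref{har} gives \eqref{T2}.

For \eqref{T3}, take $\xi=\sigma/\Lambda+a(T-t)\le1$ and $\ell=\xi/(2\Lambda)$. Then $I'\ge-bP_\ell y-\alpha_0I$. By \eqref{har}, $P_\ell y\lesssim P_\rho y$ for $\rho\in[\xi/2,\xi]$, and so $P_\ell y\lesssim I/\xi$. Hence $I'\ge-\gamma aI/\xi$ for a constant $\gamma>0$. This means that $\xi^{-\gamma}I$ is nondecreasing in $t$, so that
$$I(T-s)\lesssim(s/\sigma)^\gamma I(T).$$
By \eqref{har} again, $I(T-s)\gtrsim s\,Y_s(as/(2\Lambda))$ and $I(T)\lesssim\sigma h_\sigma\le s\,h_\sigma$. This proves \eqref{T3}.

Since $y(T-s_0)\ne0$, inequality \eqref{T3} with $s=s_0$ gives
\begin{equation}\label{poly}
h_\sigma\gtrsim\sigma^\gamma\delta,\qquad0<\sigma\le1 .
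\end{equation}
(For $s_0\le\sigma\le1$ this holds simply because $\mu\ne0$.)

\medskip\noindent{\it Step 3: an inequality for the heat flow of $\mu$.} Put $F(s)=E(s)/s$. Apply \eqref{tail} and then \eqref{low} to the measure $y(T-s)$. For every $\theta>0$ we obtain
$$Y_s(Ks)\le C_\theta\,Y_s\Big(\frac{as}{2\Lambda}\Big)+\theta\,Y_s(\Lambda Ks).$$
Together with \eqref{T1}--\eqref{T3}, this yields
$$F(s)\le C_\theta(s/\sigma)^\gamma h_\sigma+C\theta F(Ms),\qquad0<\sigma\le s\le s_0,$$
where $C$, $M$ and $\gamma$ do not depend on $\theta$. Choose $\theta$ with $C\theta M^\gamma\le1/2$.

For $0<\sigma\le1$, let $S=\sup_{s\ge\sigma}(\sigma/s)^\gamma F(s)$, which is finite by \eqref{Eb}. The terms with $s\le s_0$ are at most $C_\theta h_\sigma+S/2$. The terms with $s\ge s_0$ are $\lesssim\sigma^\gamma\delta\lesssim h_\sigma$, by \eqref{Eb} and \eqref{poly}. Thus $S\lesssim h_\sigma$, that is,
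\begin{equation}\label{star}
E(s)\lesssim s\,(s/\sigma)^\gamma h_\sigma,\qquad0<\sigma\le s\le1 .
\end{equation}

\medskip\noindent{\it Step 4: $\mu\in\cD$.} Let $2\Lambda^2\sigma\le1$. By \eqref{har} and \eqref{star},
$$h_{\Lambda\sigma}\lesssim F(2\Lambda^2\sigma)\lesssim h_\sigma .$$
So the last term in \eqref{tail} can be absorbed if $\theta$ is small. With \eqref{low} we get, for a fixed $R\ge1$,
$$\delta(x)\,m(x,2R\sqrt\sigma)\lesssim h_\sigma\lesssim\delta(x)\,m(x,R\sqrt\sigma).$$
This proves \eqref{D1} for $r\le r_0=R/(\sqrt2\Lambda)$. It also shows, by \eqref{poly}, that $\int_{B(x,r_0)}\delta\,d\mu\gtrsim1$. As $\delta\mu$ has finite mass, \eqref{D1} holds for $r\ge r_0$ too.

By \eqref{star} with $\sigma=s$, there is $\eps>0$ such that $\eps E(s)\le s\,h_s=sE'(s)$ on $(0,1]$. Hence $s^{-\eps}E(s)$ is nondecreasing there. By the same inequality and \eqref{temp},
$$E(s)\asymp s\,h_s\asymp s\,\delta(x)\,m(x,\sqrt s).$$
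This gives \eqref{D2} and completes the proof of (i).

\subsection{Sufficiency}

Let $\mu=y_1\in\cD$. We may assume that $\eps\le1/2$. The heart of the construction is the following lemma.

\begin{lemma}\label{key}
There is $t_0\in(0,1)$ such that, for every $t\in(0,t_0]$, there is a function $z^t$ on $\Omega$ with
\begin{equation}\label{keyest}
z^t\asymp h_t,\qquad Gz^t-G\mu\asymp t\,h_t .
\end{equation}
The constants do not depend on $t$.
\end{lemma}

\begin{proof}
Let $L\ge1$ and $0<t\le t_0=1/(2L)$. Define
$$\bar h=\frac1{Lt}\int_{Lt}^{2Lt}h_s\,ds,\qquad g=\frac{\bar h}{h_t}.$$
By \eqref{temp}, $\bar h\asymp h_{Lt}\asymp h_{2Lt}$ and $g\asymp m(\cdot,\sqrt{Lt})/m(\cdot,\sqrt t)$. Applying \eqref{temp} to both factors, we find
$$g(x')\lesssim(1+|x-x'|/\sqrt t)^{2N}g(x).$$
It is essential that none of these constants depends on $L$. By \eqref{weight} and \eqref{dec}, there is therefore $C_1\ge1$, independent of $L$ and $t$, such that
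\begin{gather*}
C_1^{-1}\bar h\le P_t(g\mu)\le C_1\bar h,\qquad|h_{Lt}-h_{2Lt}|\le C_1\bar h,\\
\int_0^tP_s(g\mu)\,ds\le C_1t\,\bar h .
\end{gather*}
Now fix $L=4C_1^3$ and put
$$q=P_t(g\mu)+\frac{2C_1}L\,(h_{Lt}-h_{2Lt}).$$
The second term is at most $\bar h/(2C_1)$ in absolute value, so $q\asymp\bar h$. Since $G(h_{Lt}-h_{2Lt})=Lt\,\bar h$, we also have
\begin{equation}\label{qpot}
Gq-G(g\mu)=2C_1t\,\bar h-\int_0^tP_s(g\mu)\,ds\in[C_1t\,\bar h,\ 2C_1t\,\bar h].
\end{equation}
Thus $q$ has the required properties with respect to the measure $g\mu$. It remains to pass from $g\mu$ to $\mu$.

As $L$ is now fixed, $\bar h\asymp h_t$ and $g\asymp1$. Choose $\kappa>0$, independent of $t$, with $\kappa g\le1$. For $\eta\in(0,1)$ set
\begin{equation}\label{zdef}
z^t=\kappa q+P_{\eta t}\big((1-\kappa g)\mu\big).
\end{equation}
Then
$$Gz^t-G\mu=\kappa\big(Gq-G(g\mu)\big)-\int_0^{\eta t}P_s\big((1-\kappa g)\mu\big)\,ds .$$
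The last integral lies between $0$ and $E(\eta t)\lesssim\eta^\eps t\,h_t$. By \eqref{qpot}, we can fix $\eta$, independent of $t$, so small that $Gz^t-G\mu\asymp t\,h_t$. Finally, $\kappa q\le z^t\le\kappa q+h_{\eta t}$, and so $z^t\asymp h_t$.
\end{proof}

Assume now that $\mu\prec e^{-\alpha_0T}y_0$, and let $0<\tau\le\min(t_0,T/3)$ be a small number, to be chosen below. We construct the pair $(u,y)$ on three time intervals.

\medskip\noindent{\it Step 1: the interval $[T-\tau,T]$.} Put $v^s=Gz^s-G\mu$. By \eqref{keyest} and \eqref{dec}, there is $\vartheta\in(0,1/2]$ such that $v^{\vartheta s}\le v^s/2$ for all $s\le t_0$. Let $s_k=\vartheta^k\tau$, $k\ge0$. Define $z(s)$, for $0<s\le\tau$, by affine interpolation of the values $z(s_k)=z^{s_k}$, and put $v(s)=Gz(s)-G\mu$. On $(s_{k+1},s_k)$ we have
$$\partial_sv=\frac{v^{s_k}-v^{s_{k+1}}}{s_k-s_{k+1}}\asymp h_{s_k}.$$
Therefore, with constants independent of $\tau$,
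\begin{equation}\label{zv}
z(s)\asymp h_s,\qquad\partial_sv(s)\asymp h_s,\qquad0\le v(s)\lesssim s^\eps\delta .
\end{equation}

To account for the absorption, we solve at each point $x$ the equation
\begin{equation}\label{volt}
\hat y(s)=z(s)+\int_0^sf(x,\hat y(\sigma))\,d\sigma,\qquad0<s\le\tau .
\end{equation}
The Picard iterates starting from $z$ increase, because $f$ is nonnegative and nondecreasing. By \eqref{hypf} they are bounded by
$$z(s)+\alpha_0\int_0^se^{\alpha_0(s-\sigma)}z(\sigma)\,d\sigma\lesssim h_s+E(s)\lesssim h_s .$$
Their limit $\hat y$ is a measurable solution of \eqref{volt}, and $\hat y(s)\asymp h_s$. Set
$$y(t)=\hat y(T-t),\qquad u(t)=\frac{\partial_sv(T-t)}{\hat y(T-t)} .$$
By \eqref{zv}, $u\asymp1$. By Lemma \ref{dbl}, $y\in L^2((T-\tau,T)\times\Omega)$. Applying $G$ to \eqref{volt}, we obtain
\begin{equation}\label{back}
Gy(t)=G\mu+\int_t^T\big(uy+Gf(\cdot,y)\big)\,dt' .
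\end{equation}
So the equation in \eqref{weak} holds on this interval, and $y(T)=\mu$.

Put $y_+=y(T-\tau)$. Then $y_+\asymp\delta$, with constants depending on $\tau$. Since $G\hat y(s)\lesssim Gh_s\le G\mu\lesssim\delta$, we get from \eqref{zv} and \eqref{back}
\begin{equation}\label{plus}
Gy_+\le G\mu+C\tau^\eps\delta,
\end{equation}
with $C$ independent of $\tau$.

\medskip\noindent{\it Step 2: the interval $[0,\tau]$.} Take $u=1$. The semilinear heat equation with the monotone term $f$ has a solution $y\in C([0,\tau];L^2(\Omega))$ (see \cite{B2}), and
$$e^{-\alpha_0t}P_ty_0\le y(t)\le P_ty_0 .$$
Put $y_-=y(\tau)$. Then $y_-\asymp\delta$, with constants depending on $\tau$. By \eqref{y0},
\begin{equation}\label{minus}
Gy_-\ge Gy_0-C\sqrt\tau\,\delta,
\end{equation}
with $C$ independent of $\tau$.

\medskip\noindent{\it Step 3: the interval $[\tau,T-\tau]$.} Let $T'=T-2\tau$. By \eqref{plus} and \eqref{minus},
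$$G(y_--e^{\alpha_0T'}y_+)\ge G(y_0-e^{\alpha_0T}\mu)-C\tau^\eps\delta .$$
We fix $\tau$ so small that the right side is $\gtrsim\delta$. Define
$$y(t)=e^{-\alpha_0(t-\tau)}\Big(\frac{T-\tau-t}{T'}\,y_-+\frac{t-\tau}{T'}\,e^{\alpha_0T'}y_+\Big).$$
This function joins $y_-$ to $y_+$, and $y\asymp\delta$. The equation in \eqref{weak} holds if we define $u$ by
$$uy=-G\big(\partial_ty+f(\cdot,y)\big)=\frac{e^{-\alpha_0(t-\tau)}}{T'}\,G(y_--e^{\alpha_0T'}y_+)+G\big(\alpha_0y-f(\cdot,y)\big).$$
The first term on the right is $\asymp\delta$. The second is nonnegative and $\lesssim\delta$. Hence $u\asymp1$.

The three pieces together give a controller $u\in\cU$ and a solution with $y(T)=y_1$, which proves (ii). Finally, by \eqref{y0}, $y_1\prec y_0$ implies $y_1\prec e^{-\alpha_0T}y_0$ for all small $T$. This gives the last assertion of the theorem.\hfill$\Box$

\begin{remark}
The trajectory just constructed is bounded if $y_1$ is bounded, since $y(t)\asymp h_{T-t}$ near $T$. If $y_1\in L^1(\Omega)$, it belongs to $C([0,T];L^1(\Omega))$. Indeed, the function $g$ of Lemma \ref{key} is bounded and tends to $1$ a.e. on $\{y_1>0\}$ as $t\to0$. So $gy_1\to y_1$ in $L^1(\Omega)$, and \eqref{zdef} shows that $z^t\to y_1$ in $L^1(\Omega)$. The integral in \eqref{volt} tends to $0$ uniformly.
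\end{remark}

\section{The proof of Theorem \ref{feed}}\label{s4}

We reduce the closed loop to an obstacle problem and trap its solution between two barriers. The limiting case $a=0$, $\bar y=y_1$ is the obstacle problem that describes Root's solution of the Skorokhod embedding problem (Cox and Wang \cite{CW}). Here the obstacle moves, and this keeps the diffusion positive.

Write $\mu=y_1$ and $s=T-t$. We may assume that some $y_0$ satisfies the hypotheses, and then $\mu\prec M_0$. Let $(u^*,y^*)$ be the pair constructed in Section \ref{s3} for the constant initial datum $M_0$, and put $W^*=Gy^*$. By \eqref{zv} and \eqref{back},
\begin{equation}\label{Wstar}
W^*(t)-G\mu\gtrsim E(\min(s,\tau)),\qquad W^*(T)=G\mu .
\end{equation}
For $0<a<\beta\le\tau/T$, Lemma \ref{dbl} shows that $\bar y\in L^2(Q)$ and that
$$\psi:=G\bar y=G\mu+E(\beta s)-2E(as)$$
belongs to $\cW$, with $\psi(T)=G\mu$.

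We now choose the constants. Since $\beta s\le(\beta T/\tau)\min(s,\tau)$, it follows from \eqref{dec} and \eqref{Wstar} that, for $\beta$ small enough,
\begin{equation}\label{order}
\psi\le W^*\ \mbox{ in }Q,\qquad\psi(0)\le G\mu+c_0\delta\le Gy_0 .
\end{equation}
Next, by \eqref{dec}, we can take $a/\beta$ so small that $4a\,h_{as}\le\beta h_{\beta s}$ for $0<s\le T$. Then
\begin{equation}\label{sub}
\partial_t\psi+a\bar y=4a\,h_{as}-(\beta+a)h_{\beta s}\le0 .
\end{equation}
Finally, we take $b>\max(\beta,|u^*|_\infty)$, so that
\begin{equation}\label{super}
\partial_tW^*+bAW^*=(b-u^*)y^*\ge0 .
\end{equation}
None of these choices depends on $y_0$.

\medskip\noindent{\it Existence.} Since $\psi\in\cW$ and $Gy_0\ge\psi(0)$, there is a unique $W\in\cW$ with $W(0)=Gy_0$ and
\begin{equation}\label{obst}
W\ge\psi,\qquad\partial_tW+bAW\ge0,\qquad(W-\psi)(\partial_tW+bAW)=0
\end{equation}
a.e. in $Q$. This is the classical parabolic obstacle problem for $W-\psi$, with right side in $L^2(Q)$ (see \cite{B2}). Put $y=AW$.

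On $\{W>\psi\}$ we have $\partial_tW+by=0$, and we set $u=b$. Almost everywhere on $\{W=\psi\}$ we have $\partial_tW=\partial_t\psi$ and $y=A\psi=\bar y$. By \eqref{sub} and \eqref{obst}, on this set
$$ay\le-\partial_tW\le by .$$
So $-\partial_tW=uy$ there, for a measurable $u$ with values in $[a,b]$. Thus $y$ solves \eqref{eq}, and \eqref{law} holds.

\medskip\noindent{\it Uniqueness.} Let $(u,y)$ be any solution of the closed loop, and put $W=Gy$. On $\{W<\psi\}$ we have $u=a$, and so by \eqref{sub}
$$\partial_t(\psi-W)+aA(\psi-W)\le0$$
there. Multiplying by $(\psi-W)^+$ and using \eqref{order}, we get $W\ge\psi$. By Lemma \ref{uniq}, $\partial_tW+bAW=(b-u)y\ge0$, and this quantity vanishes where $W>\psi$. Hence $W$ is the solution of \eqref{obst}.

\medskip\noindent{\it The terminal state.} On $\{W>W^*\}$ we have $W>\psi$, by \eqref{order}. By \eqref{super} and \eqref{obst},
$$\partial_t(W-W^*)+bA(W-W^*)\le0$$
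on this set. Also $W(0)\le W^*(0)$, since $y_0\le M_0$. Multiplying by $(W-W^*)^+$, we conclude that $\psi\le W\le W^*$. Both bounds equal $G\mu$ at time $T$, and therefore $y(T)=y_1$.\hfill$\Box$

\section{The proof of Corollary \ref{cor}}\label{s5}

(a) The class $\cD$ is invariant under multiplication by positive constants. If $\mu\in\cD$, then $G\mu\lesssim\delta\lesssim Gy_0$. So $k\mu\prec e^{-\alpha_0T}y_0$ for small $k>0$, and Theorem \ref{main} applies.

(b) For $r\le1$, the set $B(x,r)$ contains a Euclidean ball of radius comparable to $r$ on which $\delta\gtrsim\delta(x)+r$. Hence, for $\mu=\delta^j\omega|_\Omega$ with $j\in\{0,1\}$,
$$r^2m(x,r)\asymp r^{2-d}(\delta(x)+r)^{j-1}\,\omega(B_r(x)).$$
This gives \eqref{D1}. It gives \eqref{D2} if $\lambda>d-1-j$. Every doubling measure on a Euclidean space satisfies \eqref{rev} with some $\lambda>0$, which proves the assertion for $d\le2$.

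(c) If $\mu\in\cD$, then $\mu(B(x,r))\lesssim r^\lambda$ on compact subsets of $\Omega$, for some $\lambda>d_*$. This follows from \eqref{D2} if $d\ge2$, and from the doubling property on an interval if $d=1$. Such a measure does not charge sets of dimension less than $\lambda$.

Conversely, for $0<p<1/3$, let $\omega_p$ be the $1$-periodic measure on $\R$ under which the ternary digits are independent with probabilities $p$, $1-2p$, $p$. This is a classical example of a doubling measure (compare \cite{K}). By the law of large numbers, its local dimension is $\omega_p$-a.e. equal to
$$d_p=-\frac{2p\log p+(1-2p)\log(1-2p)}{\log3},$$
and $d_p\to0$ as $p\to0$. Take $\omega=\omega_p$ if $d=1$. If $d\ge2$, let $\omega$ be the product of two copies of $\omega_p$ and Lebesgue measure on $\R^{d-2}$. Then $\omega$ is doubling, satisfies \eqref{rev} with some $\lambda>d-2$, and is carried by a set of dimension at most $d_*+2d_p$. By (a) and (b), a multiple of $\delta\omega|_\Omega$ is reachable at time $T$.\hfill$\Box$

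\end{document}
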